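# Residual determinant bounds for multinomial logistic regression under Kullback-Leibler game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of probability vectors under discounted Kullback-Leibler loss, with multinomial logistic regressions as experts. The known regret bound for this game is a log-determinant built from the signals, so it grows even when some expert predicts every outcome exactly. We ask whether the determinant can be built from the errors of the expert instead, and show that it can. Our regret term is $\frac{1+\varepsilon}{2}\ln\det(I+cG)$, where $G$ is the discounted sum of outer products of the expert's loss gradients. The constants do not depend on the number of steps, the dimension, the number of classes or the norm of the expert, and the bound extends to Reproducing Kernel Hilbert Spaces (RKHS). The coefficient $1/2$ cannot be lowered, and for two classes the bound is optimal up to an absolute factor for every $G$. We also replace the usual term $\frac N2\ln T$, for $N$ parameters and $T$ steps, by $\frac N2\ln L$, where $L$ is the loss of the expert, keeping a logarithmic dependence on its norm. The Bayesian mixture does not satisfy the determinant bound. Its kernelized version can suffer linear loss when an expert suffers none.

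*Keywords:* online learning, competitive prediction, Kullback-Leibler game, logistic regression, small-loss bounds, discounting

## 1. Introduction

In competitive prediction a learner sees a signal $x_t$, makes a prediction, and then sees an outcome $y_t$. Nothing is assumed about the origin of the data. The learner's regret is the excess of its loss over the loss of an expert from a fixed pool.

Dzhamtyrova and Kalnishkan [1] studied this problem for the Kullback-Leibler game, where both outcomes and predictions are distributions on $d$ classes. Their experts are multinomial logistic regressions $\theta$ on signals from $\mathbb R^n$, and old losses are discounted. For the Bayesian mixture with a Gaussian prior they proved

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{d-1}{2}\ln\det\Big(I+\frac{d-1}{8a}\sum_{t=1}^T w_{t,T}\,x_tx_t'\Big).\tag{1}$$

Here $L_T$ and $L_T^\theta$ are the losses of the learner and the expert, and $w_{t,T}$ are the discount weights. They compare (1) with a bound of Kivinen and Warmuth [2], which has no term growing with $T$ but has coefficient two in front of $L_T^\theta$. Thus (1) is better for large losses, and [2] for small ones.

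Small losses are natural in this game. An outcome may be a bookmaker's odds or the output of another model, and a regression with moderate coefficients can match it closely. Yet (1) charges every signal in full, once for each of $d-1$ classes, however well the expert did. This raises a question: *can the determinant of the signals be replaced by a determinant of the expert's errors?*

We show that it can. The matrix that appears is the sum $G_T^\theta$ of outer products of the gradients of the expert's losses. In statistical terms, the Bayesian mixture pays for the Hessian form of the Fisher information, while a learner need only pay for the outer-product form. We also find the trade-off between (1) and [2]. With coefficient $1+\delta$ in front of $L_T^\theta$, the least additive term is $\frac{n(d-1)}{2}\ln\frac1\delta+O(1)$ as $\delta\to0$.

To describe related work, let $N=n(d-1)$, $\|x_t\|\le R$ and $\|\theta\|\le U$. Bayesian mixtures have regret $O(N\ln(RUT))$ [3, 4], and sharp worst-case constants are studied in [5, 6]. For separable binary data, [7] gives a bound in terms of the margin. The faster algorithms of [8, 9], and the discounted version in [10], have bounds logarithmic in the effective number of steps, with a factor linear in $RU$.

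Two lines of work are closer to ours. The regret of the Online Newton Step [11] is bounded by a log-determinant of the learner's own gradients. This gives a bound logarithmic in $L_T^\theta$ [12] and extends to kernels [13]. However, the logarithm is multiplied by the inverse exp-concavity constant, which for our loss is exponential in $RU$. Gao, He and Udell [14] measure regret by the trace of $G_T^\theta$. They obtain the square root of the trace for smooth convex losses, and its logarithm under strong convexity, which does not hold here. Our bounds replace the exponential factor of [11, 12, 13] by a constant arbitrarily close to the optimal $1/2$, and the trace by a log-determinant. We know of no earlier bound for this problem that is logarithmic in both $L_T^\theta$ and $U$ and does not depend on $T$.

Our strategy uses the Aggregating Algorithm [15] with discounting [16, 1]. It mixes regularized leaders, one anchored at each point of the parameter space. Mixtures of local learners appear in [17]. Each leader is trained on a guess of the coming outcome, as in [18], and the guess is the learner's own prediction, as in [19] for the square loss. The main observation is that if all the leaders are trained on the prediction of the *mixture*, then the true outcome disturbs all of them by the same vector. To pass from the learner's errors to the expert's we use a negative term in the regret, as in [14]. We obtain this term from a geometric version of the shifted loss of [20].

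## 2. Framework

Outcomes and predictions belong to the simplex $\mathbb P\subset\mathbb R^d$, $d\ge2$. The loss is

$$\lambda(y,\gamma)=\sum_{i=1}^d y^i\ln\frac{y^i}{\gamma^i},$$

where terms with $y^i=0$ vanish. We use the protocol of [1], with a known bound $R>0$ on the Euclidean norm of the signals.

**Protocol 1.** For $t=1,2,\dots$

1. Accountant chooses $\alpha_{t-1}\in(0,1]$.
2. Nature chooses $x_t\in\mathbb R^n$ with $\|x_t\|\le R$.
3. Learner chooses $\gamma_t\in\mathbb P$.
4. Nature chooses $y_t\in\mathbb P$.

Let $\psi(z)=\ln\sum_i e^{z^i}$ for $z\in\mathbb R^d$, and let $\sigma=\nabla\psi$ be the softmax function. For $\theta=(\theta_1',\dots,\theta_{d-1}')'\in\mathbb R^N$ put

$$Z_t\theta=(\theta_1'x_t,\dots,\theta_{d-1}'x_t,0)'.$$

The $d\times N$ matrix $Z_t$ has operator norm at most $R$. Expert $\theta$ predicts $\xi_t(\theta)=\sigma(Z_t\theta)$. With $w_{t,T}=\prod_{j=t}^{T-1}\alpha_j$, the discounted losses are

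$$L_T=\sum_{t=1}^T w_{t,T}\lambda(y_t,\gamma_t),\qquad L_T^\theta=\sum_{t=1}^T w_{t,T}\lambda(y_t,\xi_t(\theta)).$$

The *residual* of the expert is $r_t=\xi_t(\theta)-y_t$, and the gradient of its loss on step $t$ is $Z_t'r_t=(r_t^1x_t',\dots,r_t^{d-1}x_t')'$. We define the *residual matrix* and the squared error of the expert by

$$G_T^\theta=\sum_{t=1}^T w_{t,T}(Z_t'r_t)(Z_t'r_t)',\qquad E_T^\theta=\sum_{t=1}^T w_{t,T}\|r_t\|^2 .$$

By Lemma 4(i) in the Appendix,

$$\operatorname{tr}G_T^\theta\le R^2E_T^\theta\le R^2L_T^\theta.\tag{2}$$

We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\|v\|_B^2=v'Bv$. Logarithms of vectors are taken coordinatewise.

## 3. Theoretical Bounds

Each upper bound below holds for all $T$, all moves of Accountant and Nature, and all $\theta\in\mathbb R^N$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$.*

*(a) For every $a\ge24R^2/\varepsilon^2$, Learner has a strategy such that*

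$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{1+\varepsilon}{2}\ln\det\Big(I+\frac{8}{a\varepsilon}G_T^\theta\Big).\tag{3}$$

*(b) For every $a>0$, Learner has a strategy such that*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{1+\varepsilon}{2}\left[\ln\det\Big(I+\frac{\varepsilon}{3R^2}G_T^\theta\Big)+N\ln\Big(1+\frac{12R^2}{a\varepsilon^2}\Big)\right].\tag{4}$$

Part (a) is free of $n$ and $d$. Part (b) with $a=N/U^2$ depends only logarithmically on a bound $U$ for $\|\theta\|$.

Some restriction on $a$ in part (a) is necessary. Take $d=2$, $n=T=1$, $x_1=R$ and $y_1=\xi_1(\pm\theta)$. One expert has zero loss and zero residual. For one of the two signs Learner loses at least $(1+o(1))R^2\theta^2/8$ as $\theta\to0$, so (3) requires $a\ge R^2/8$.

To compare with (1), apply Fischer's inequality [21] to the $d-1$ diagonal blocks and use the concavity of $\ln\det$. For any $c>0$,

$$\ln\det(I+cG_T^\theta)\le(d-1)\ln\det\Big(I+\frac{c}{d-1}\sum_{t=1}^T w_{t,T}\|r_t\|^2x_tx_t'\Big).$$

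Since $\|r_t\|^2\le2$, this recovers a bound of the form (1), up to the factor $1+\varepsilon$ and the constant inside the determinant.

The next theorem gives the trade-off between the multiplicative coefficient and the additive term.

**Theorem 2.** *For every $a>0$ and $\delta\in(0,1/4]$, Learner has a strategy such that*

$$L_T\le L_T^\theta+\delta E_T^\theta+a\|\theta\|^2+\frac{N}{2(1-\delta)}\ln\Big(1+\frac{R^2}{2a\delta}\Big).\tag{5}$$

By (2), the first two terms add up to at most $(1+\delta)L_T^\theta$. The parameter $\delta$ need not be chosen in advance.

**Corollary 1.** *For every $a>0$, Learner has a strategy such that, with $m=4+E_T^\theta/N\le4+L_T^\theta/N$,*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac N2\Big(1+\frac3m\Big)\ln\Big(1+\frac{R^2m}{2a}\Big)+2N+2\ln\log_2m.$$

For the lower bounds it is enough to take all $\alpha_t=1$ and outcomes at the vertices of the simplex. Let $H=d^{-1}I-d^{-2}\mathbf 1\mathbf 1'$, a matrix of order $d-1$.

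**Theorem 3.** *Fix $a>0$ and any strategy of Learner.*

*(a) Let $G=H\otimes\Sigma$, where $\Sigma$ is any positive semidefinite $n\times n$ matrix, and let $\tau>0$. There are a play and an expert $\theta$ such that $\|G_T^\theta-G\|\le\tau$ and*

$$L_T\ge L_T^\theta+a\|\theta\|^2+\frac12\ln\det\Big(I+\frac{G}{2a}\Big)-\tau.$$

*(b) There are $C$ and $\delta_0>0$, depending only on $n,d,a,R$, such that for every $\delta\in(0,\delta_0)$ some play and some expert $\theta$ satisfy*

$$L_T\ge(1+\delta)L_T^\theta+a\|\theta\|^2+\frac N2\ln\frac1\delta-C.$$

Part (a) shows that the coefficient of the determinant in (3) and (4) cannot be made smaller than $1/2$. Part (b) matches (5) up to a term that stays bounded as $\delta\to0$.

For $d=2$ we have $H=1/4$, so part (a) covers every matrix $G$. For positive definite $G$, let $\mathcal R(G)$ be the minimax value of $L_T-L_T^\theta-a\|\theta\|^2$ over plays and experts with $G_T^\theta\preceq G$. Apply Theorem 3(a) to $cG$ with $c\uparrow1$, and Theorem 1(a) with $\varepsilon=1$. This gives the following.

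**Corollary 2.** *Let $d=2$ and $a\ge24R^2$. For every $n$ and every positive definite $G$,*

$$\frac12\ln\det\Big(I+\frac{G}{2a}\Big)\le\mathcal R(G)\le16\ln\det\Big(I+\frac{G}{2a}\Big).$$

*One strategy achieves the upper bound for all $G$.*

## 4. Aggregating Anchored Leaders with Discounting

We begin with the discounted mixing argument of [16] and [1, Lemma 2], in a form that allows an error on each step.

**Lemma 1.** *Let $\eta>0$ and let $P_0$ be a probability measure. Let $M_0=0,M_1,M_2,\dots$ be real measurable functions on its space, each bounded below, and define probability measures*

$$Q_t(du)\propto e^{-\eta\alpha_{t-1}M_{t-1}(u)}P_0(du).\tag{6}$$

*Suppose that $\gamma_t=\int p_t(u)\,Q_t(du)$, where $p_t(u)\in\mathbb P$ has positive coordinates, and that for some numbers $c_t$ and all $u$*

$$M_t(u)\ge\alpha_{t-1}M_{t-1}(u)+\frac{\lambda(y_t,p_t(u))-\lambda(y_t,\gamma_t)}{\eta}-c_t.\tag{7}$$

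*Then $\displaystyle\frac1\eta\ln\int e^{-\eta M_T}\,dP_0\le\sum_{t=1}^Tw_{t,T}c_t$.*

*Proof.* By the inequality of arithmetic and geometric means,

$$e^{\lambda(y_t,\gamma_t)-\lambda(y_t,p_t(u))}=\prod_i\Big(\frac{p_t^i(u)}{\gamma_t^i}\Big)^{y_t^i}\le\sum_iy_t^i\frac{p_t^i(u)}{\gamma_t^i}.$$

The right-hand side has $Q_t$-integral one. Hence (7) and Jensen's inequality give

$$\int e^{-\eta M_t}dP_0\le e^{\eta c_t}\int e^{-\eta\alpha_{t-1}M_{t-1}}dP_0\le e^{\eta c_t}\Big(\int e^{-\eta M_{t-1}}dP_0\Big)^{\alpha_{t-1}}.$$

Take logarithms and use induction on $t$. □

We now define our strategy. It has parameters $\eta\in[2/3,1)$, $a_0>0$ and $b\ge0$. It also uses positive semidefinite matrices $B_0=0,B_1,B_2,\dots$, where $B_t$ may depend on everything announced before $\gamma_t$. We require

$$B_t\succeq\alpha_{t-1}B_{t-1},\qquad A_t:=bI+B_t\succeq2R^2I\qquad(t\ge1).\tag{8}$$

For $\gamma$ in the interior of $\mathbb P$ and $z\in\mathbb R^d$, put

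$$p(\gamma,z)=\sigma\big((1-\eta)\ln\gamma+\eta z\big).$$

This is the prediction $\sigma(z)$ moved part of the way towards $\gamma$. The *shifted loss* is

$$\phi(y,\gamma,z)=\frac{\lambda(y,p(\gamma,z))-\lambda(y,\gamma)}{\eta}=\frac1\eta\psi\big((1-\eta)\ln\gamma+\eta z\big)-y'(z-\ln\gamma).\tag{9}$$

It is affine in $y$ and convex in $z$, and $\nabla_z\phi=p(\gamma,z)-y$.

Start with $S_0=0$ and $M_0=0$. For each *anchor* $u\in\mathbb R^N$ define

$$\begin{aligned}
F_t(\theta,u)&=\alpha_{t-1}S_{t-1}(\theta)+b\|\theta\|^2+\|\theta-u\|_{B_t}^2,\\
\theta_t(u,\gamma)&=\arg\min_\theta\big[F_t(\theta,u)+\phi(\gamma,\gamma,Z_t\theta)\big].
\end{aligned}\tag{10}$$

Thus the leader anchored at $u$ is fitted to the past and to one imagined outcome, equal to $\gamma$. Take the prior $P_0(du)\propto e^{-\eta a_0\|u\|^2}du$ and define $Q_t$ by (6). Learner outputs the interior solution $\gamma_t$ of

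$$\gamma=\int p\big(\gamma,Z_t\theta_t(u,\gamma)\big)\,Q_t(du).\tag{11}$$

Lemma 3 in Section 6 shows that there is exactly one such solution. After seeing $y_t$, Learner sets

$$\begin{aligned}
S_t(\theta)&=\alpha_{t-1}S_{t-1}(\theta)+\phi(y_t,\gamma_t,Z_t\theta),\\
M_t(u)&=\min_\theta\big[S_t(\theta)+b\|\theta\|^2+\|\theta-u\|_{B_t}^2\big].
\end{aligned}\tag{12}$$

Both minimization problems are strongly convex by (8), and their solutions are continuous in $u$. Since $\phi(y_t,\gamma_t,\cdot)\ge-\lambda(y_t,\gamma_t)/\eta$, each $M_t$ is bounded below, so $Q_{t+1}$ is well defined.

Put

$$g_t=Z_t'(\gamma_t-y_t),\qquad D_T^\theta=\sum_{t=1}^Tw_{t,T}\|\gamma_t-\xi_t(\theta)\|^2.$$

**Lemma 2.** *For all $T$ and $\theta$, the strategy satisfies*

$$L_T+(1-\eta)D_T^\theta\le L_T^\theta+(a_0+b)\|\theta\|^2+\frac1{2\eta}\ln\det\Big(I+\frac{B_T}{a_0}\Big)+\frac14\sum_{t=1}^Tw_{t,T}\,g_t'A_t^{-1}g_t.\tag{13}$$

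A single leader regularized by $A_t$ would pay $\|\theta\|^2_{A_T}$. Mixing over anchors replaces most of this quadratic form by a log-determinant.

*Proof.* Fix $t$ and $u$. Let $\theta_u=\theta_t(u,\gamma_t)$ and

$$J(\theta)=F_t(\theta,u)+\phi(y_t,\gamma_t,Z_t\theta),$$

so that $M_t(u)=\min J$. By (9), $J$ differs from the function minimized by $\theta_u$ in (10) by $g_t'\theta$ plus a constant. Hence $\nabla J(\theta_u)=g_t$, *whatever the anchor $u$*. The Hessian of $J$ is at least $2A_t$, and therefore

$$M_t(u)\ge J(\theta_u)+\min_h\big[g_t'h+\|h\|_{A_t}^2\big]=J(\theta_u)-\tfrac14g_t'A_t^{-1}g_t.$$

By (8) and $b\ge\alpha_{t-1}b$ we have $F_t(\theta_u,u)\ge\alpha_{t-1}M_{t-1}(u)$. So (7) holds with $p_t(u)=p(\gamma_t,Z_t\theta_u)$ and $c_t=\frac14g_t'A_t^{-1}g_t$. Equation (11) is the remaining hypothesis of Lemma 1.

Now fix an expert $\theta$. A Gaussian integration gives

$$\int e^{-\eta\|\theta-u\|^2_{B_T}}P_0(du)=\frac{e^{-\eta a_0\theta'B_T(a_0I+B_T)^{-1}\theta}}{\sqrt{\det(I+B_T/a_0)}}\ge\frac{e^{-\eta a_0\|\theta\|^2}}{\sqrt{\det(I+B_T/a_0)}}.$$

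Bound the minimum in (12) by the value at $\theta$ and apply Lemma 1. We obtain

$$-S_T(\theta)\le(a_0+b)\|\theta\|^2+\frac1{2\eta}\ln\det\Big(I+\frac{B_T}{a_0}\Big)+\sum_{t=1}^Tw_{t,T}c_t.\tag{14}$$

It remains to relate $S_T$ to the true losses. Write $\xi=\sigma(z)$ and $p=p(\gamma,z)$. From (9),

$$\phi(y,\gamma,z)=\lambda(y,\xi)-\lambda(y,\gamma)+\frac1\eta\ln\sum_i(\gamma^i)^{1-\eta}(\xi^i)^\eta.$$

Since $p^i\propto(\gamma^i)^{1-\eta}(\xi^i)^\eta$, Lemma 4(i) gives

$$\begin{aligned}
-\ln\sum_i(\gamma^i)^{1-\eta}(\xi^i)^\eta&=(1-\eta)\lambda(p,\gamma)+\eta\lambda(p,\xi)\\
&\ge(1-\eta)\|p-\gamma\|^2+\eta\|p-\xi\|^2\ge\eta(1-\eta)\|\gamma-\xi\|^2.
\end{aligned}$$

Summing with weights $w_{t,T}$, we get $S_T(\theta)\le L_T^\theta-L_T-(1-\eta)D_T^\theta$. Together with (14), this is (13). □

## 5. Proof of Theoretical Bounds

### 5.1. Upper bounds

*Proof of Theorem 1.* Let $1/\eta=1+\varepsilon/2$ and $C_t=\sum_{j<t}w_{j,t}\,g_jg_j'$. The matrix $C_t$ is known before $\gamma_t$ is chosen, and $C_t\succeq\alpha_{t-1}C_{t-1}$. Choose a number $\rho$ and the remaining parameters as follows.

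| | $\rho$ | $a_0$ | $b$ | $B_t$, $t\ge 1$ |
|---|---|---|---|---|
| (a) | $a\varepsilon/4$ | $a/2$ | $a/2$ | $\frac2\varepsilon C_t$ |
| (b) | $6R^2/\varepsilon$ | $a$ | $0$ | $\frac2\varepsilon(\rho I+C_t)$ |

In both cases $a_0+b=a$, $\rho\ge6R^2/\varepsilon$ and $A_t=\frac2\varepsilon(\rho I+C_t)$, and (8) holds.

Fix $T$ and put

$$V_t=\rho I+\sum_{j\le t}w_{j,T}\,g_jg_j',\qquad\Lambda=\ln\det(V_T/\rho).$$

We first bound the last two terms of (13) through $\Lambda$. Let $q_t=w_{t,T}\,g_t'V_{t-1}^{-1}g_t$. Then $\det V_t=(1+q_t)\det V_{t-1}$. Also $q_t\le2R^2/\rho\le1$, so $q_t\le2\ln(1+q_t)$. Since $w_{j,t}\ge w_{j,T}$, we have $\rho I+C_t\succeq V_{t-1}$. Therefore

$$\frac14\sum_{t=1}^Tw_{t,T}\,g_t'A_t^{-1}g_t\le\frac\varepsilon8\sum_{t=1}^Tq_t\le\frac\varepsilon4\Lambda.$$

Next, $\rho I+C_T\preceq V_T$. In case (a) this gives $I+B_T/a_0\preceq V_T/\rho$. In case (b) it gives

$$I+\frac{B_T}{a_0}\preceq\Big(1+\frac{12R^2}{a\varepsilon^2}\Big)\frac{V_T}{\rho}.$$

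Let $\Lambda_0=0$ in case (a) and $\Lambda_0=N\ln(1+12R^2/(a\varepsilon^2))$ in case (b). Since $\frac1{2\eta}=\frac12+\frac\varepsilon4$, inequality (13) becomes

$$L_T+(1-\eta)D_T^\theta\le L_T^\theta+a\|\theta\|^2+\frac{1+\varepsilon}2(\Lambda+\Lambda_0).\tag{15}$$

We now pass to the residuals of the expert. From $g_t=Z_t'r_t+Z_t'(\gamma_t-\xi_t(\theta))$ we get

$$V_T\preceq\rho I+2G_T^\theta+2Y,\qquad\text{where }Y\succeq0,\quad\operatorname{tr}Y\le R^2D_T^\theta.$$

By Lemma 4(iii) and $2R^2/\rho\le\varepsilon/3$,

$$\Lambda\le\ln\det\Big(I+\frac2\rho G_T^\theta\Big)+\frac\varepsilon3D_T^\theta.$$

Since $\frac{1+\varepsilon}2\cdot\frac\varepsilon3\le\frac{\varepsilon}{2+\varepsilon}=1-\eta$, the term with $D_T^\theta$ is absorbed by the left-hand side of (15). Substituting the two values of $\rho$ gives (3) and (4). □

*Proof of Theorem 2.* Take $\eta=1-\delta$, $a_0=a$, $b=0$ and $B_t=\frac{R^2}{2\delta}I$ for $t\ge1$. Condition (8) holds because $\delta\le1/4$. The last term of (13) is at most

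$$\frac\delta2\sum_{t=1}^Tw_{t,T}\|\gamma_t-y_t\|^2\le\delta\big(E_T^\theta+D_T^\theta\big).$$

The terms $\delta D_T^\theta$ cancel, and (5) follows. □

*Proof of Corollary 1.* For each integer $j\ge2$ run the strategy of Theorem 2 with $\delta=2^{-j}$, and let $L_t^{(j)}$ be its loss. Mix these strategies as in Lemma 1, with $\eta=1$, $P_0(j)=1/(j(j-1))$, $M_t(j)=L_t^{(j)}-L_t$ and $c_t=0$. Then $L_T\le L_T^{(j)}+2\ln j$ for all $j$.

Take $j=\lfloor\log_2m\rfloor$, so that $1/m\le\delta\le\min(2/m,1/4)$. Then $\delta E_T^\theta\le2N$ and $1/(1-\delta)\le1+3/m$. Substitute these estimates into (5). □

### 5.2. Lower bounds

*Proof of Theorem 3.* We use Shtarkov's argument [22]. Fix the signals, put $\alpha_t=1$, and let $\mathbf y$ range over sequences of $T$ vertices. For any strategy, $\sum_{\mathbf y}e^{-L_T}=1$. Consequently, if an expert $\theta=\theta(\mathbf y)$ is assigned to each $\mathbf y$ in a nonempty set $\mathcal E$, then some $\mathbf y\in\mathcal E$ satisfies

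$$L_T-L_T^\theta-a\|\theta\|^2\ge\ln\sum_{\mathbf y\in\mathcal E}e^{-L_T^{\theta(\mathbf y)}-a\|\theta(\mathbf y)\|^2}.\tag{16}$$

(a) Write $\Sigma=\sum_{j=1}^nv_jv_j'$. Use each signal $v_j/\sqrt m$ exactly $m$ times, so that $T=nm$ and $\sum_tx_tx_t'=\Sigma$. For large $m$ the signals have norm at most $R$. Put $\zeta=\sum_tZ_t'(y_t-\sigma(0))$. As $m\to\infty$ we have $\sum_t\|x_t\|^3\to0$. By Taylor's formula, uniformly in $\mathbf y$ and in $\theta$ from a bounded set,

$$L_T^\theta=T\ln d-\zeta'\theta+\tfrac12\theta'G\theta+o(1),\qquad G_T^\theta=G_T^0+o(1).$$

Let $\mathbf y$ be uniformly distributed. Then $\zeta$ converges in law to $\zeta_\infty\sim\mathcal N(0,G)$ by the central limit theorem, and $G_T^0\to G$ in probability by the law of large numbers. For $c>0$ choose

$$\theta(\mathbf y)=(2aI+G)^{-1}\zeta,\qquad\mathcal E=\big\{\mathbf y:\ \|\zeta\|\le c,\ \|G_T^{\theta(\mathbf y)}-G\|\le\tau\big\}.$$

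On $\mathcal E$ the summand in (16) equals $d^{-T}\exp\big(\frac12\zeta'(2aI+G)^{-1}\zeta+o(1)\big)$. Hence the sum converges to

$$\mathbb E\Big[e^{\frac12\zeta_\infty'(2aI+G)^{-1}\zeta_\infty};\ \|\zeta_\infty\|\le c\Big].$$

As $c\to\infty$ this tends to $\det(I-G(2aI+G)^{-1})^{-1/2}=\det(I+G/(2a))^{1/2}$. Take first $c$ and then $m$ large enough.

(b) Let $m=\lceil1/\delta\rceil$. Use each of the $n$ coordinate vectors, multiplied by $R$, exactly $m$ times. Let $\mathcal E$ consist of the sequences in which, for each of these $n$ signals, every class has relative frequency at least $1/(2d)$. Let $\theta(\mathbf y)$ be the expert that predicts these frequencies. Then $\|\theta\|^2\le N\ln^2(2d)/R^2$ and $L_T^\theta\le nm\ln d$.

For one signal and large $m$ there are at least $c_1m^{d-1}$ admissible frequency vectors. By Stirling's formula, $m$ independent draws from such a vector reproduce it with probability at least $c_2m^{-(d-1)/2}$. Here $c_1,c_2>0$ depend only on $d$. Thus

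$$\sum_{\mathbf y\in\mathcal E}e^{-L_T^{\theta(\mathbf y)}}\ge(c_1c_2)^n\,m^{N/2},$$

and the right-hand side of (16) is at least $\frac N2\ln m-O(1)$. Finally, $\delta L_T^\theta\le2n\ln d$. □

## 6. Prediction Strategy

We now show that (11) has a unique interior solution and that a simple iteration finds it. The argument resembles the use of Hilbert's projective metric for Augustin information in [23].

Fix $t$ and let $\bar p(\gamma)$ be the right-hand side of (11). Put $\operatorname{osc}(v)=\max_iv^i-\min_iv^i$, which is a norm on $\mathbb R^d$ modulo constant vectors. Define

$$\mathcal T(v)=\frac1\eta\ln\bar p(\sigma(v))-\frac{1-\eta}{\eta}v.$$

The vector $\mathcal T(v)-v$ is constant if and only if $\gamma=\sigma(v)$ solves (11).

**Lemma 3.** *For all $v,\tilde v\in\mathbb R^d$,*

$$\operatorname{osc}\big(\mathcal T(v)-\mathcal T(\tilde v)\big)\le\tfrac56\operatorname{osc}(v-\tilde v).$$

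*Hence (11) has exactly one interior solution $\gamma_t$, and the iterates of $\mathcal T$ converge to $\ln\gamma_t$, modulo constants, at a geometric rate.*

*Proof.* Let $\Delta=\operatorname{osc}(v-\tilde v)$, $\gamma=\sigma(v)$ and $\tilde\gamma=\sigma(\tilde v)$. Fix $u$ and consider the two functions minimized in (10) for $\gamma$ and $\tilde\gamma$. At any $\theta$ their gradients differ by

$$Z_t'\big[p(\gamma,Z_t\theta)-p(\tilde\gamma,Z_t\theta)-(\gamma-\tilde\gamma)\big].$$

By Lemma 4(ii) this vector has norm at most $R(2-\eta)\Delta/\sqrt8$. Both Hessians are at least $4R^2I$, so the minimizers are within distance $(2-\eta)\Delta/(4\sqrt8R)$ of each other. Their images $z$ and $\tilde z$ under $Z_t$ therefore satisfy

$$\operatorname{osc}(z-\tilde z)\le\sqrt2\,\|z-\tilde z\|\le\frac{(2-\eta)\Delta}{8}\le\frac\Delta6.$$

By the definition of $p$,

$$\mathcal T(v)^i=\frac1\eta\ln\int\exp\Big(\eta z^i-\psi\big((1-\eta)v+\eta z\big)\Big)\,Q_t(du).$$

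For any vectors $h,\tilde h$, the difference $\psi(h)-\psi(\tilde h)$ lies between the least and the greatest coordinate of $h-\tilde h$. So the exponents for $v$ and $\tilde v$ differ by a number in the interval

$$\Big[-(1-\eta)\max_j(v^j-\tilde v^j)-\frac{\eta\Delta}6,\ \ -(1-\eta)\min_j(v^j-\tilde v^j)+\frac{\eta\Delta}6\Big].$$

This interval depends on neither $i$ nor $u$, so it also contains the difference of the logarithms of the integrals. Dividing its length by $\eta$ gives $\big(\frac{1-\eta}\eta+\frac13\big)\Delta\le\frac56\Delta$. The second assertion follows from Banach's fixed point theorem. □

**Algorithm.** Set $S_0=M_0=0$. For $t=1,2,\dots$

1. Read $\alpha_{t-1}$ and $x_t$. Form $B_t$ as in Section 5.1 and $Q_t$ by (6).
2. Starting from the uniform vector, repeat $\gamma^i\leftarrow\gamma^i\big(\bar p^i(\gamma)/\gamma^i\big)^{1/\eta}$ for all $i$ simultaneously, normalizing each time.
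3. Output the limit $\gamma_t$.
4. Read $y_t$. Compute $g_t$, and update $S_t$ and $M_t$ by (12).

The function $M_{t-1}$ is a partial minimum of a jointly convex function, so $Q_t$ is log-concave. The integrals can be approximated by Markov chain Monte Carlo, as in [1], with strongly convex minimizations at each sampled anchor. Our bounds concern the exact strategy. We do not analyse the numerical error or the running time.

## 7. Kernelized Algorithm

Let $k$ be a kernel with $k(x,x)\le R^2$, let $\mathcal F$ be its RKHS, and let $\Phi(x)=k(x,\cdot)$. The signals now come from the domain of $k$. An expert $\mathbf f=(f_1,\dots,f_{d-1})\in\mathcal F^{d-1}$ predicts $\sigma(f_1(x_t),\dots,f_{d-1}(x_t),0)$. Denote its loss by $L_T^{\mathbf f}$ and its residuals by $r_t$. Let $\mathbf G_T^{\mathbf f}$ be the $T\times T$ matrix with entries

$$\sqrt{w_{s,T}\,w_{t,T}}\;k(x_s,x_t)\sum_{i=1}^{d-1}r_s^ir_t^i.$$

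**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $a\ge24R^2/\varepsilon^2$. Learner has a strategy such that, for every play, every $T$ and every $\mathbf f\in\mathcal F^{d-1}$,*

$$L_T\le L_T^{\mathbf f}+a\sum_{i=1}^{d-1}\|f_i\|_{\mathcal F}^2+\frac{1+\varepsilon}2\ln\det\Big(I+\frac8{a\varepsilon}\mathbf G_T^{\mathbf f}\Big).$$

*Proof.* We follow the reduction in [1, Section 8]. Let $\mathcal F_t$ be the span of $\Phi(x_1),\dots,\Phi(x_t)$. Suppose the strategy of Theorem 1(a) is run for $t$ steps on these signals, in any finite-dimensional subspace of $\mathcal F$ that contains them.

The range of $B_t$ lies in $\mathcal F_t^{d-1}$, and the shifted losses depend on $\theta$ only through its projection onto $\mathcal F_t^{d-1}$. Since $b>0$, the minimizers in (10) and (12) lie in $\mathcal F_t^{d-1}$ and depend on $u$ only through the same projection. The projection of $P_0$ is an isotropic Gaussian with the same variance in each direction. By induction, equation (11) on each of the first $t$ steps does not depend on the chosen subspace. Learner can therefore compute $\gamma_t$ in $\mathcal F_t$, and the first $T$ predictions agree with those of a single run in $\mathcal F_T$.

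Projecting each $f_i$ onto $\mathcal F_T$ preserves its values at the signals and does not increase its norm. Apply (3) to the projected expert $\theta$. The matrix $\mathbf G_T^{\mathbf f}$ is the Gram matrix of the vectors $\sqrt{w_{t,T}}Z_t'r_t$, so it has the same nonzero eigenvalues as $G_T^\theta$. □

**Corollary 3.** *Suppose that $k=k_1+k_2$, where the kernel $k_1$ has a feature map of dimension $J$ and the kernel $k_2$ satisfies $k_2(x,x)\le\tau$. The strategy of Theorem 4 with $\varepsilon=1$ and $a=24R^2$ satisfies*

$$L_T\le L_T^{\mathbf f}+24R^2\sum_{i=1}^{d-1}\|f_i\|_{\mathcal F}^2+J(d-1)\ln\Big(1+\frac{L_T^{\mathbf f}}3\Big)+\frac{\tau L_T^{\mathbf f}}{3R^2}.$$

*Proof.* The matrix $\mathbf G_T^{\mathbf f}$ splits into two positive semidefinite parts. As in (2), the first has rank at most $J(d-1)$ and trace at most $R^2L_T^{\mathbf f}$, and the second has trace at most $\tau L_T^{\mathbf f}$. Apply Lemma 4(iii). □

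The strategy does not depend on the decomposition, which can be chosen in hindsight. For a Gaussian kernel on a bounded subset of $\mathbb R^n$, truncating the Taylor series gives $J=O(\ln^n(1/\tau))$. With $\tau=1/(2+L_T^{\mathbf f})$, the last two terms are $O\big(d\ln^{n+1}(2+L_T^{\mathbf f})\big)$, whatever the number of steps.

## 8. Comparison with the Bayesian Mixture

The algorithm of [1] predicts

$$\gamma_t\propto\int\xi_t(\theta)\,e^{-\alpha_{t-1}L_{t-1}^\theta-a\|\theta\|^2}d\theta.$$

Two examples show that Theorems 1 and 4 could not have been obtained by a finer analysis of that algorithm. In both, all $\alpha_t=1$ and $a>0$ is arbitrary but fixed.

### 8.1. Residuals of rank one

Let $n=1$ and $x_t=(-1)^t$, let every outcome be the last vertex of the simplex, and let $T$ be even. Then $G_T^0=Td^{-2}\mathbf 1\mathbf 1'$ has rank one. Theorem 1 bounds the regret against $\theta=0$ by $\frac{1+\varepsilon}2\ln T+O(1)$.

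On vertex outcomes the loss of the mixture is minus the logarithm of the prior average of $e^{-L_T^\theta}$. Here $L_T^\theta/T=\frac12\big(\psi(\theta,0)+\psi(-\theta,0)\big)$ is even and strictly convex, with positive definite Hessian $H$ at zero. By Laplace's method the regret of the mixture is $\frac{d-1}2\ln T+O(1)$.

### 8.2. An expert with no loss

Let $d=2$ and $x_t=t$. Let $k(s,t)=2$ if $s=t$ and $k(s,t)=1$ otherwise. Let every outcome be $(y,1-y)$, where $0<y<1$. The constant function $\ln\frac y{1-y}$ belongs to the RKHS and has zero loss. By Theorem 4 our strategy has bounded loss.

**Proposition 1.** *For every $a>0$ and all sufficiently small $y>0$, the loss of the kernelized Bayesian mixture on this sequence satisfies $\lim_{T\to\infty}L_T/T>0$.*

*Proof.* Under the prior, the logit on step $t$ is $c+\zeta_t$, where $c,\zeta_1,\zeta_2,\dots$ are independent $\mathcal N(0,v)$ variables and $v=1/(2a)$. Let $s(z)=1/(1+e^{-z})$. The loss of logit $z$ is

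$$\ell(z)=\ln(1+e^z)-yz+y\ln y+(1-y)\ln(1-y),$$

and $\ell'=s-y$. Put $\mu(c)=\mathbb E\,e^{-\ell(c+\zeta)}$, where $\zeta\sim\mathcal N(0,v)$. After $t$ steps the density of $c$ is proportional to $\mu(c)^te^{-ac^2}$, and $\zeta_{t+1}$ is still an independent $\mathcal N(0,v)$ variable.

The function $\mu$ is the convolution of a Gaussian density with an integrable log-concave function. It is therefore log-concave and real analytic, and it vanishes at infinity. Hence it has a unique maximizer $c_y$. The distribution of $c$ concentrates at $c_y$, and the predicted probability of the first class tends to $\mathbb E\,s(c_y+\zeta)$. It suffices to show that this limit differs from $y$.

Suppose that $\mathbb E\,s(c_y+\zeta)=y$ along a sequence $y\to0$. Subtracting the stationarity condition $\mathbb E[e^{-\ell}(s-y)]=0$ from $\mathbb E[s-y]=0$ gives

$$\mathbb E\big[(1-e^{-\ell})(s-y)\big]=0,\tag{17}$$

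where $\ell$ and $s$ are evaluated at $c_y+\zeta$. Our assumption forces $c_y\to-\infty$, and then $e^{c_y}/y\to1/\mathbb Ee^\zeta=e^{-v/2}$. With $\omega=\zeta-v/2$ we have, pointwise,

$$\frac{s-y}{y}\to e^\omega-1,\qquad\frac{1-e^{-\ell}}{y}\to e^\omega-1-\omega.$$

Both ratios are bounded in absolute value by a constant multiple of $e^{|\zeta|}$, because $s(z)\le e^z$ and $0\le\ell(z)\le e^z-y(z-\ln y)$. Divide (17) by $y^2$ and use dominated convergence. We get

$$0=\mathbb E\big[(e^\omega-1-\omega)(e^\omega-1)\big]=e^v-1-v,$$

which is false for $v>0$. □

### 8.3. Conclusions

In the Kullback-Leibler game, the regret against a multinomial logistic regression is controlled by the determinant of that regression's residual matrix. This holds under arbitrary discounting and in any RKHS with a bounded kernel, with a coefficient arbitrarily close to the optimal one.

Two questions remain. We do not know whether (3) can hold with coefficient exactly $1/2$ and an absolute constant in place of $8/\varepsilon$. For $d>2$ we have proved the determinant to be optimal only for matrices of the form $H\otimes\Sigma$.

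## Appendix

**Lemma 4.**

*(i) For $y,\gamma\in\mathbb P$ we have $\|y-\gamma\|^2\le\frac12\|y-\gamma\|_1^2\le\min\big(2,\lambda(y,\gamma)\big)$.*

*(ii) For $v,\tilde v\in\mathbb R^d$ we have $\|\sigma(v)-\sigma(\tilde v)\|\le\operatorname{osc}(v-\tilde v)/\sqrt8$.*

*(iii) If $A\succeq I$ and $Y\succeq0$, then $\ln\det(A+Y)\le\ln\det A+\operatorname{tr}Y$.*

*Proof.* (i) The coordinates of $h=y-\gamma$ sum to zero, so $\|h\|_\infty\le\frac12\|h\|_1$ and $\|h\|^2\le\frac12\|h\|_1^2$. The second inequality combines $\|h\|_1\le2$ with Pinsker's inequality.

(ii) The derivative of $\sigma$ in direction $h$ has coordinates $\sigma^i(h^i-\sigma'h)$. Its $\ell_1$-norm is the mean absolute deviation of $h$ under the distribution $\sigma$. This is at most the standard deviation, and hence at most $\operatorname{osc}(h)/2$. Integrate along the segment from $\tilde v$ to $v$ and apply the first inequality of (i).

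(iii) By concavity, $\ln\det(A+Y)\le\ln\det A+\operatorname{tr}(A^{-1}Y)$, and $A^{-1}\preceq I$. □
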